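\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{obser}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lca}{\mathrm{lca}}

\title{\bf A logarithmic approximation algorithm for\\ shortest pebble motion on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{pebble motion on trees} (PMT), $k$ labeled pebbles must reach assigned targets by moving to adjacent empty vertices. Minimizing the number of moves is NP-hard. We give a deterministic polynomial-time algorithm that solves every solvable instance with $O(\min\{c,\log k\})$ times the minimum number of moves, where $c$ is the maximum corridor length of the tree. No assumption is made on the tree or on the number of empty vertices. The algorithm rests on a new lower bound, which measures how much the number of pebbles on each side of each edge has to vary. The same ratio holds for colored pebbles, and for labeled pebbles among movable obstacles.
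\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), agents on a graph have to reach their targets without colliding. Its sequential form is pebble motion, in which one pebble at a time moves to an adjacent empty vertex, or \emph{hole}. Kornhauser and coauthors \cite{KMS} showed that feasibility can be decided in polynomial time, and that $O(n^3)$ moves suffice on $n$ vertices.

This paper is about \emph{pebble motion on trees} (PMT). Minimizing the number of moves in PMT is the same as minimizing the total distance in MAPF on a tree \cite{Geft}. Let $k$ be the number of pebbles and $c$ the maximum length of a corridor. Auletta and coauthors \cite{AMPP} obtain plans of length $O(k^2(n-k))$. Ardizzoni and coauthors \cite{ASCLN} obtain $O(knc+n^2)$, provided that there are enough holes. Nakamigawa and Sakuma \cite{NS} improve this to $O(kn+k^2\log(1+\min\{k,c\}))$.

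These bounds concern the hardest instances. They do not compare the computed plan with the optimum of the instance at hand, which may be far smaller. On trees, an optimal plan can be found in polynomial time for unlabeled pebbles \cite{LBL,CLML} and for one pebble among movable obstacles \cite{PRST,AP}. Geft \cite{Geft} proved that the labeled problem is NP-hard, even on subdivided stars of depth three, and that the two-colored problem is NP-hard too. Deligkas and coauthors \cite{DEGKR} give an exact algorithm for bounded treewidth and an approximation with additive error $O(k^5)$, both fixed-parameter in $k$. To our knowledge, no polynomial-time algorithm with a subpolynomial approximation ratio was known for PMT.

One difficulty is to find a good lower bound. When adjacent pebbles may swap, the sum $D$ of the start--target distances determines the optimum up to a factor of two \cite{Yam}. In PMT it does not. Two adjacent pebbles that must trade places have $D=2$, but they may have to travel to a distant junction, push many pebbles aside, and use holes from elsewhere in the tree. Moreover, many exchanges can share these expenses.

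\medskip
\noindent\textbf{Statement of contribution.} Let $\OPT$ be the minimum number of moves, and let $\mu=\min\{c,\log_2 k\}$, where $k\ge2$.
\begin{enumerate}
\item In Section~\ref{sec:env}, we define a lower bound $W\le\OPT$ and compute it exactly in polynomial time.
\item In Sections~\ref{sec:exch}--\ref{sec:pmt}, we construct in polynomial time a plan of length $O(\mu(D+W))$ for every solvable instance. This is an $O(\log k)$-approximation on all trees, and a constant-factor approximation when corridors have bounded length.
\item In Section~\ref{sec:var}, we obtain the ratio $O(\mu)$ for any number of colors, and for any number of labeled pebbles among movable obstacles.
\end{enumerate}

Several ingredients have precedents. Our link graph adapts the analysis of exchangeable pebbles in \cite{KMS,AMPP} to a restricted set of placements. Carrying a group of holes through the tree, and bringing both end configurations to a common placement, are ideas of \cite{ASCLN}. A moving workspace is also central in \cite{NS}. Our decomposition of permutations is in the spirit of tree contraction \cite{MR}. Our schedule combines heavy paths \cite{ST}, the doubling zones of Hennie and Stearns \cite{HS}, and the recursive space--time cuts of Frigo and Strumpen \cite{FS}.

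\section{Problem Definition}

Let $T=(V,E)$ be a tree with $n$ vertices, and let $P$ be a set of $k\ge2$ pebbles. A \emph{configuration} is an injective map $\A:P\to V$, and its \emph{placement} is the set $\A(P)$. A \emph{move} takes a pebble to an adjacent hole. A \emph{plan} $f$ is a sequence of moves, and $f^{-1}$ is its reverse.

\begin{defn}[\textbf{Shortest PMT problem}]
Given $T$ and two configurations $\A^s,\A^t$, find a shortest plan from $\A^s$ to $\A^t$. Its length is $\OPT$, with $\OPT=\infty$ if no plan exists.
\end{defn}

\subsection{Notation}
We write $d$ for the distance in $T$ and $N(v)$ for the set of neighbors of $v$. The bracket $[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise. Clearly,
\[
D:=\sum_{p\in P}d(\A^s(p),\A^t(p))\le\OPT .
\]
In a forest, a \emph{junction} is a vertex of degree at least three. A \emph{corridor} is a path of positive length whose internal vertices have degree two and whose ends do not. The maximum length of a corridor of $T$ is $c$.

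For adjacent $v,u$, the \emph{branch} $T_{vu}$ is the component of $T-vu$ that contains $u$. For placements $X$ and $Y$ we write $x_{vu}=|X\cap T_{vu}|$ and $y_{vu}=|Y\cap T_{vu}|$.

\subsection{Assumptions}
We assume nothing about the degrees or the number of holes. All constants hidden by $O(\cdot)$ are absolute.

\subsection{Basic plans}
The following fact is from \cite{LBL,CLML}. We call the resulting plan \textsc{Shift}.

\begin{prop}\label{shift}
Any placement $X$ can be turned into any placement $Y$ by a plan that crosses each edge $vu$ exactly $|x_{vu}-y_{vu}|$ times, always in the same direction.
\end{prop}
\begin{proof}
Orient each edge with $x_{vu}\ne y_{vu}$ towards the side that lacks pebbles. A maximal directed path starts in $X\setminus Y$ and ends in $Y\setminus X$. So one of its edges leads from a pebble to a hole. Make this move and repeat.
\end{proof}

We often use plans of the form $fhf^{-1}$. If $h$ exchanges two pebbles and returns all others to their places, then so does $fhf^{-1}$.

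\section{A lower bound}\label{sec:env}

\subsection{Envelopes}
The idea is to remember, of a whole plan, only the largest number of pebbles that each branch ever contains.

\begin{defn}
An \emph{envelope} $U$ assigns an integer $U_{vu}\in[0,k]$ to every branch. Writing $L_{vu}=k-U_{uv}$, we require, for all adjacent $p,v$, that $L_{pv}\le U_{pv}$ and
\begin{equation}\label{env}
U_{pv}\le 1+\sum_{u\in N(v)\setminus p}U_{vu},\qquad
L_{pv}\ge\sum_{u\in N(v)\setminus p}L_{vu}.
\end{equation}
The \emph{width} of the edge $vu$ is $U_{vu}-L_{vu}$, and $|U|$ is the sum of all widths. A placement $X$ \emph{lies in} $U$ if $x_{vu}\le U_{vu}$ for all branches.
\end{defn}

We only consider envelopes in which the initial placement lies. For $X$ in $U$, the \emph{room} of a branch is $g_{vu}=U_{vu}-x_{vu}\ge0$. The width of $vu$ is $g_{vu}+g_{uv}$, and (\ref{env}) becomes
\begin{equation}\label{room}
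g_{pv}\le[v\notin X]+\sum_{u\in N(v)\setminus p}g_{vu},\qquad
g_{vp}\le[v\in X]+\sum_{u\in N(v)\setminus p}g_{uv}.
\end{equation}
Let $F$ be the forest on $V$ formed by the edges of positive width. Its junctions and corridors are the \emph{$U$-junctions} and \emph{$U$-corridors}.

\subsection{The link graph}
Let $C$ be a $U$-corridor with ends $v,v'$, whose neighbors in $C$ are $u,u'$. The edges that leave $C$ at internal vertices have width zero. So the number $s_C$ of pebbles beyond them is the same for all placements in $U$.

Give the pebbles on $C-v$ the \emph{ranks} $1,2,\dots$, starting from $v$, and give rank $0$ to a pebble on $v$. A pebble of rank $j$ has \emph{index} $x_{vu}-j$ at $v$. Suppose that $m$ internal vertices of $C$ are occupied. Then the ranks of a pebble from the two ends add up to $m+1$, and $x_{vu}+x_{v'u'}=k+m+s_C$. Hence its two indices add up to $k-1+s_C$.

A \emph{slot} of $C$ is a pair of nonnegative indices with this sum. Thus every pebble on $C$ has a slot, which does not change as long as the pebble stays on $C$. Given $X$, a slot with index $i$ at $v$ has \emph{rank} $j=x_{vu}-i$ from $v$, whether or not a pebble occupies it.

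The nodes of the \emph{link graph} are the slots, the $U$-junctions and the isolated vertices of $F$. If the end $v$ of $C$ is a $U$-junction, we join it to the slot with index $i$ at $v$ when
\begin{equation}\label{join}
L_{vu}\le i<U_{vu}\quad\text{and}\quad\sum_{y\in N(v)\setminus u}U_{vy}\ge k-i .
\end{equation}
For any $X$ in $U$, this is equivalent to
\begin{equation}\label{joinrank}
-g_{vu}<j\le g_{uv}\quad\text{and}\quad j\le\sum_{y\in N(v)\setminus u}g_{vy}-[v\in X].
\end{equation}

In a placement in $U$, the \emph{node} of a pebble on a vertex $z$ is defined as follows.
\begin{itemize}
\item If $z$ is isolated in $F$, the node is $z$.
\item If $z$ has degree one or two in $F$, the node is the slot of the pebble.
\item If $z$ is a $U$-junction, some branch $T_{zu}$ has positive room, by (\ref{room}). If at least two have, the node is $z$. Otherwise it is the slot of the pebble in the $U$-corridor through $zu$.
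\end{itemize}

\begin{prop}\label{invariant}
During a plan whose placements lie in $U$, the node of each pebble stays in one component of the link graph.
\end{prop}
\begin{proof}
The rooms $g_{zu}$ do not change while a pebble rests on $z$. So the node of a pebble can change only when the pebble itself crosses an edge $vu$ at a $U$-junction $v$. Consider the moment, just before or just after this move, at which it is on $v$. Then $g_{vu}>0$. If no other branch at $v$ has room, its node is its slot in the corridor through $vu$. Otherwise its node is $v$, which is joined to that slot by (\ref{joinrank}) with $j=0$.
\end{proof}

\begin{defn}
An envelope is \emph{admissible} if the initial and final placements lie in it, and the initial and final nodes of each pebble belong to the same component of the link graph. We denote by $W$ the minimum of $|U|$ over admissible envelopes, with $W=\infty$ if there is none.
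\end{defn}

\begin{prop}\label{lower}
$W\le\OPT$.
\end{prop}
\begin{proof}
Let $U_{vu}$ be the maximum of $x_{vu}$ during an optimal plan. Then $L_{vu}$ is its minimum. The identity $x_{pv}=[v\in X]+\sum_{u\in N(v)\setminus p}x_{vu}$ gives (\ref{env}), and $U$ is admissible by Proposition~\ref{invariant}. Each edge is crossed at least as many times as its width.
\end{proof}

\subsection{Computing the bound}

\begin{prop}\label{dp}
In polynomial time we can find an admissible envelope with $|U|=W$, or decide that none exists.
\end{prop}
\begin{proof}
Call a set of nodes \emph{balanced} if it contains both or neither of the two nodes of each pebble. For a $U$-corridor $C$, take the part of the link graph that belongs to the component of $F$ containing $C$. Identify every node other than a slot of $C$ with the end of $C$ on whose side it lies, and call the result $G_C$. We claim that an envelope containing both placements is admissible if and only if
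\begin{itemize}
\item[(A1)] no edge of width zero separates the start of a pebble from its target, and
\item[(A2)] every component of every $G_C$ is balanced.
\end{itemize}
Both conditions are necessary, since the sets involved are unions of components of the link graph. Conversely, (A1) makes the nodes of each component of $F$ a balanced set, and (A2) does the same for each isolated slot. Let $\Gamma$ be a component of the link graph that contains a $U$-junction. For each $C$ with an end in $\Gamma$, take the components of $G_C$ that do not contain this end. As $F$ is a forest, these sets partition the nodes outside $\Gamma$ in the same component of $F$. So $\Gamma$ is balanced.

The \emph{record} of $C$ lists its two ends. For each end $v$, with neighbor $u$ in $C$, it also lists $U_{vu}$, $U_{uv}$, $\sum_yU_{vy}$, and whether $v$ is a $U$-junction. There are polynomially many possible records. By (\ref{join}), the record determines $G_C$, as well as the positions in $G_C$ of the initial and final nodes. We need not know which pebbles beyond an end of $C$ belong to other components of $F$, because under (A1) they do not affect the balance. So (A2) is a test on the record.

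Label each edge $vu$ with $U_{vu},U_{uv}$ and, if its width is positive, with a record whose path contains it. Containment of the two placements, (A1) and (A2) are conditions on single labels. Label each vertex $v$ with $\sum_yU_{vy}$, $\sum_yL_{vy}$, its degree in $F$ and, if this degree is two, a record of which it is an internal vertex. In that case its two edges of positive width must carry this record. Otherwise $v$ must be an end, with the correct data, of the record of each incident edge of positive width.

Given the label of $v$, these requirements and (\ref{env}) involve one incident edge at a time. In addition, three sums over the incident edges must have the values stated at $v$. We minimize the total width by dynamic programming over $T$, adding the children of a vertex one by one and storing the three partial sums.
\end{proof}

\section{Exchanging pebbles}\label{sec:exch}

We now fix an envelope $U$. This section shows that pebbles in one component of the link graph can be exchanged, and bounds the cost of supplying the holes for it.

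\subsection{The saturated placement}
Root each nontrivial component of $F$ at a leaf. The terms parent, child, above and below refer to this rooted forest, and $F_v$ is the subtree of $v$. Starting from the initial placement, move pebbles downwards for as long as this is possible within $U$. Let $Z$ be the resulting placement.

For a vertex $v$ with parent $p$, let $g(v)=g_{pv}$ and $a(v)=g_{vp}$, both computed in $Z$. The width above $v$ is $w(v)=g(v)+a(v)\ge1$. At a root, set $a=0$. If $u$ is a child of $v$, then (\ref{room}) gives
\begin{align}
g(u)&\le[u\notin Z]+\sum_{y\text{ child of }u}g(y),\label{gdown}\\
a(u)&\le A(u):=[v\notin Z]+a(v)+\sum_{y\text{ sibling of }u}g(y).\label{adown}
\end{align}
If, moreover, $v$ is not a root and $u$ is its only child, then
\begin{equation}\label{deg2}
a(u)\ge a(v)-[v\in Z],\qquad g(u)\le g(v)+[v\in Z].
\end{equation}
Finally,
\begin{equation}\label{sat}
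g(u)=0\quad\text{whenever $u$ or its parent belongs to $Z$.}
\end{equation}
Indeed, if the parent is occupied and $u$ is not, this holds because no downward move is possible. For occupied $u$ it follows from (\ref{gdown}), by induction from the leaves.

We define two \emph{supplies} of holes. At a root $v$, let $\beta(v)=[v\notin Z]$. For a child $u$ of any vertex $v$, let
\[
\alpha(u)=\min\Big\{a(u)+1,\ \beta(v)+\sum_{y\text{ sibling of }u}g(y)\Big\},\qquad
\beta(u)=\alpha(u)+[u\notin Z].
\]
By (\ref{adown}) and induction, $\alpha(u)\ge\min\{a(u)+1,A(u)\}\ge a(u)$.

Every $U$-corridor runs downwards from a vertex $v$ to a vertex $v'$. We write $(v,v']$ for its vertices other than $v$, and we count ranks from $v$.

\begin{prop}\label{ranks}
Let $(v,v']$ be a $U$-corridor with first vertex $u$, containing $q$ pebbles of $Z$.
\begin{enumerate}
\item[(a)] If $v$ is a $U$-junction, the slot of rank $j$ is joined to $v$ if and only if $-g(u)<j\le\min\{a(u),A(u)-1\}$.
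\item[(b)] If $q\ge1$ or $v\in Z$, every slot joined to $v'$ has rank greater than $q$.
\item[(c)] Suppose that the slot of rank $j$ is joined to $v$. If $y\in(v,v']$ has $t$ pebbles of $(v,v']$ strictly above it, then $a(y)\ge j-t$ and $\alpha(y)\ge j-t+1$.
\end{enumerate}
\end{prop}
\begin{proof}
Part (a) is (\ref{joinrank}). For (b), let $j'$ be the rank from $v'$ of a slot joined to $v'$. If $v'\in Z$, then $j+j'=q$, and (\ref{joinrank}) and (\ref{sat}) give $j'\le-1$. Otherwise $j+j'=q+1$. In this case $g$ vanishes just below the lowest pebble, and by (\ref{deg2}) it vanishes down to $v'$. So $j'\le g(v')=0$. Part (c) holds for $y=u$ by (a). It passes to the next vertex by (\ref{deg2}) and the definition of $\alpha$.
\end{proof}

By (\ref{sat}), the node of a pebble on $(v,v']$ is its slot in that corridor. Call the pebble \emph{live} if this slot is joined to $v$. By (b), the pebbles that are not live, including those on roots, have isolated nodes. These nodes are distinct.

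A \emph{cluster} $\Gamma$ is a component of the link graph that contains a live pebble. Its $U$-junctions are connected by corridors having a slot joined to both ends. So it has a highest $U$-junction $r$, its \emph{top}, and all its live pebbles are strictly below $r$. Let $W_\Gamma$ be the total width of the corridors that hang from its $U$-junctions. Then $\sum_\Gamma W_\Gamma\le|U|$. By (c), at most $a(y)$ live pebbles of a corridor are at or below its vertex $y$. Therefore
\begin{equation}\label{livedist}
\sum_{z\text{ live in }\Gamma}d(z,\text{upper end of the corridor of }z)\le W_\Gamma .
\end{equation}

\subsection{Bringing holes to the clusters}
The next observation follows from (\ref{gdown}) and (\ref{sat}), by induction from the leaves.

\begin{obser}\label{blob}
If $g(y)>0$, then in $Z$ the subtree $F_y$ contains a connected set of $g(y)$ holes that includes $y$.
\end{obser}

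\begin{prop}\label{tour}
There is a plan of length at most $4|U|$ that starts from $Z$ and returns every pebble to its place. For the top $r$ of each cluster, it passes through a configuration in which nothing strictly below $r$ has changed, $r$ and its parent are empty, and $r$ belongs to a connected set of $\beta(r)$ holes, none strictly below $r$.
\end{prop}
\begin{proof}
Traverse $F$ depth first, reversing each downward step on the way back. On arrival at $v$ we maintain that nothing strictly below $v$ has changed. We also maintain a set of $\beta(v)$ holes, connected in $F$, which has no vertex strictly below $v$ and contains $v$ unless it is empty.

To step to a child $u$, add the sets of Observation~\ref{blob} for the siblings of $u$. If one of them is nonempty, then $v\notin Z$ and $\beta(v)\ge1$, so the union is connected. Keep the $\alpha(u)$ holes closest to $v$. If $u\notin Z$, add $u$. If $u\in Z$, then $\alpha(u)\ge a(u)=w(u)\ge1$. Move the pebble on $u$ to a farthest hole of the set, and replace that hole by $u$. This takes at most $\alpha(u)\le2w(u)$ moves.

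It remains to see that a top $r$ and its parent $p$ are empty on arrival at $r$. This is clear if $\beta(r)\ge2$. Some slot below $r$ is joined to $r$. So if $r\in Z$, Proposition~\ref{ranks}(a) and (\ref{sat}) give $a(r)\ge2$, and $\beta(r)\ge2$. If $r\notin Z$ and $a(r)\ge1$, again $\beta(r)\ge2$. In the remaining case $g(r)\ge1$. Then $p,r\notin Z$, and both vertices are still empty.
\end{proof}

\subsection{The cluster tree}
Fix a cluster $\Gamma$, and start from its configuration in Proposition~\ref{tour}. The \emph{stations} of $\Gamma$ are its $U$-junctions, together with every junction of $T$ that is internal to one of its corridors and lies strictly above a live pebble of that corridor. The stations cut the corridors of $\Gamma$ into \emph{sections} $(v,v']$, where $v$ is a station. A section is \emph{open} if $v'$ is also a station of $\Gamma$.

Consider a section $S=(v,v']$ with first vertex $u$, with $\ell$ vertices and $q$ live pebbles. Write $\alpha_S=\alpha(u)$.
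\begin{itemize}
\item[(S1)] The live pebbles are the highest pebbles of $S$, and $q\le c$. If $q\ge1$, then $\alpha_S\ge q+1$.
\item[(S2)] If $S$ is open, all its pebbles are live and $\beta(v')\le\alpha_S+\ell-q$. If also $q\ge1$, then $\alpha_S\ge q+2$.
\item[(S3)] If the $i$-th live pebble is on $z\in Z$, then $\alpha_S-i+1\le2w(z)$.
\end{itemize}
Property (S1) follows from Proposition~\ref{ranks}(a,c) and the choice of stations. For (S2), suppose that $S$ contains a pebble. Then some slot of rank greater than those of all pebbles of $S$ is joined to the upper end of the corridor. This is the slot of a live pebble below $v'$, or the slot joined to both ends, by Proposition~\ref{ranks}(b). Now apply (a) and (c). The bound on $\beta(v')$ follows from the definition of the supplies. For (S3), (\ref{deg2}) gives $\alpha_S\le a(u)+1\le a(z)+i$.

In every section, \emph{slide} the $i$-th live pebble up to distance $2i$ from the station, if it is farther than that. By (\ref{livedist}), this takes at most $W_\Gamma$ moves. The resulting positions of the live pebbles are the \emph{cells}. A cell $z$ keeps the value $w(z)$ of its position in $Z$. The spacing leaves both pebbles and holes close to each station, in the following sense.

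A \emph{reserve at $v$} is a set of holes in which every element other than $v$ has another element within distance two on its path to $v$, and which contains $v$ unless it is empty. A reserve of size $m$ lies within distance $2m$ of $v$. Deleting a farthest element leaves a reserve.

\begin{obser}\label{side}
After the sliding, for each section $(v,v']$ with first vertex $u$, the subtree $F_u$ contains at least $g(u)$ holes which, with a hole on $v$, form a reserve at $v$.
\end{obser}
\begin{proof}
Let $g=g(u)$. If the section contains a pebble, its $i$-th pebble is at distance at least $g+i$ from $v$ in $Z$, by Observation~\ref{blob}. After the sliding, the vertices at distances $1,3,\dots,2\min\{g,q\}-1$ are empty. If $q<g$, so are those at distances $2q+1,\dots,g+q$. If the section contains no pebble, take all its vertices and the sets for the children of $v'$, and use (\ref{gdown}). These sets exist by induction if $v'$ is a station, and by Observation~\ref{blob} otherwise.
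\end{proof}

The \emph{cluster tree} $K$ is rooted at $r$. It has one node for each station and a separate node for each cell. A section $(v,v']$ contributes a path from $v$ through its cells in order, with edges of length $1$. If the section is open, the path ends with an edge of length $\ell$ to $v'$. Let $\lambda$ be the distance in $K$. The \emph{length} of a permutation $\pi$ of the cells is
\[
\|\pi\|=\sum_z\lambda(z,\pi(z)).
\]
Between stations we have $\lambda\le2d$. Let two cells come from $z_1,z_2\in Z$, in sections with upper stations $v_1,v_2$. Their distance in $K$ is then at most $2d(z_1,z_2)+3d(z_1,v_1)+3d(z_2,v_2)$. Regarding $\pi$ as a permutation of positions in $Z$, (\ref{livedist}) gives
\begin{equation}\label{compare}
\|\pi\|\le2\sum_zd(z,\pi(z))+6W_\Gamma .
\end{equation}

\subsection{Moving a head through the cluster tree}
Let $b$ be a positive integer or $\infty$.
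\begin{itemize}
\item A station $v$ is \emph{$b$-ready} if the placement strictly below it is the one obtained by the sliding, $v$ and its parent in $F$ are empty, and there is a reserve at $v$ of size $\min\{b,\beta(v)\}$ with no vertex strictly below $v$.
\item Let $S=(v,v']$ have first vertex $u$. Its $i$-th cell is \emph{$b$-ready} if the following hold. The first $i-1$ live pebbles of $S$ have left $F_u$. The other live pebbles of $S$ are still in $S$, in order, the $t$-th of them within distance $2t$ of $v$ for all $t\le b$. The rest of $F_u$ is unchanged. There is a reserve at $v$ of size $\min\{b,\alpha_S-i+1\}$ outside $F_u$.
\end{itemize}
A $b$-ready node is $b'$-ready for all $b'\le b$. After the sliding, $r$ is $\infty$-ready.

\begin{prop}\label{descend}
(a) If a station is $b$-ready, so are its children in $K$.

(b) Let a cell $z$ of a section with $\ell$ vertices be $b$-ready, with $b\ge2$. After $O(\min\{b,w(z)\})$ moves, its child is $(b-1)$-ready if it is a cell, and $(b-1+\ell)$-ready if it is a station.
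\end{prop}
\begin{proof}
(a) Let $S=(v,v']$ be a section below the station. Add to the reserve the sets of Observation~\ref{side} for the other sections below $v$. This gives at least $\min\{b,\alpha_S\}$ holes, so the first cell of $S$ is $b$-ready. If $S$ is open and has no cell, it is empty. Adding its vertices gives a reserve at $v'$, which is large enough by (S2). Both $v'$ and its parent are empty.

(b) Let $z$ be the $i$-th cell of $S$. The reserve has size $m=\min\{b,\alpha_S-i+1\}$, and $m\ge2$ by (S1). Use \textsc{Shift} to vacate the highest occupied vertex of $S$ and fill a farthest hole of the reserve. Then slide the next $\min\{b-1,q-i\}$ live pebbles up as required, by at most two steps each. This takes $O(m)$ moves, and $m\le2w(z)$ by (S3). A reserve of size $m-1$ remains, which proves the claim for a cell. If the child is the station $v'$, then $v$ and all of $S$ are now empty. By (S2), we obtain a reserve at $v'$ of size
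\[
\min\{b-1,\alpha_S-q\}+\ell\ \ge\ \min\{b-1+\ell,\beta(v')\}.\qedhere
\]
\end{proof}

We picture a \emph{head} that starts at $r$ and walks on $K$. It descends by Proposition~\ref{descend}, and ascends by reversing the moves of the corresponding descent. The \emph{content} of a cell is the pebble that would occupy it if the head returned to $r$. A depth-first traversal of $K$ costs $O(W_\Gamma)$ moves, even with $b=\infty$.

Two cells are \emph{consecutive} if the path between them in $K$ contains no other cell.

\begin{prop}\label{exchange}
Let $z,z'$ be consecutive cells. If the head is at their lowest common ancestor, and this node is $3$-ready, their contents can be exchanged in $O(\lambda(z,z'))$ moves, with all other pebbles restored.
\end{prop}
\begin{proof}
Suppose that the ancestor is a station $v$. The path between the two pebbles is otherwise empty and has length $O(\lambda(z,z'))$. Park one pebble on the parent of $v$, move the other to its place, and move the first to the place of the second.

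Otherwise, let the ancestor be $z$, the $i$-th cell of a section $S$ below the station $v$. Either $S$ has another cell after $z$, or $S$ is open. So $\alpha_S\ge i+2$ by (S1) or (S2), and the reserve has three holes. As $v$ is a junction of $T$, it has two neighbors outside $S$. With $O(1)$ moves of \textsc{Shift} outside $S$, make these neighbors and $v$ empty. The two pebbles are the first two on a path from $v$, and both are within distance $O(\lambda(z,z'))$ of $v$. Park them on the two neighbors, send them back in the opposite order, and undo the \textsc{Shift}.
\end{proof}

This plan may leave the envelope, which is harmless. Any transposition $(z\ z')$ is a product of exchanges of consecutive cells along the path from $z$ to $z'$ and back. Any cycle $(z_1\cdots z_m)$ is a product of the transpositions $(z_i\ z_{i+1})$.

\begin{prop}\label{walk}
Any permutation $\pi$ of the cells can be carried out in $O(W_\Gamma+c\|\pi\|)$ moves.
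\end{prop}
\begin{proof}
Since $q\le\min\{c,\ell\}$ in every section, the head can keep each station that it visits $(c+3)$-ready, and each cell at least $4$-ready. Each step then costs $O(c)$. Traverse $K$ depth first. On first meeting a cycle $\gamma$ of $\pi$, carry it out by exchanges of consecutive cells and come back. The head walks $O(\|\gamma\|)$ additional edges, and the exchanges cost $O(\|\gamma\|)$ moves.
\end{proof}

\section{Permuting the cells with logarithmic overhead}\label{sec:log}

The factor $c$ in Proposition~\ref{walk} comes from carrying many holes for the sake of one pebble. We now arrange the exchanges so that large reserves move rarely. This section uses only Propositions~\ref{descend} and~\ref{exchange}.

\subsection{Decomposition into rounds}
The \emph{type} of a cell is the number of cells above it in $K$, modulo three. A cycle is \emph{simple} if, for each node of $K$, its cells in the subtree of that node form an interval of the cyclic order. Transpositions are simple. A \emph{round} is a product of disjoint simple cycles that fixes all cells of some type.

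\begin{prop}\label{rounds}
Every permutation $\pi$ of the cells is a product of $O(\log k)$ rounds of total length $O(\|\pi\|)$.
\end{prop}
\begin{proof}
Let $z_1,\dots,z_m$ be an interval of a cycle $\gamma$, and let $\tau=(z_1\cdots z_m)$. Then $\gamma=\gamma'\circ\tau=\tau\circ\gamma''$, where $\gamma'$ skips $z_2,\dots,z_m$ and $\gamma''$ skips $z_1,\dots,z_{m-1}$. So splitting off the factor $\tau$ \emph{contracts} the interval into either of its ends. A contraction does not increase the length of the cycle.

\emph{Types.} Contract each maximal run of cells of type $0$ into its first cell. This removes the cycles that have no other type. Then contract each remaining cell of type $0$ into its predecessor, treating predecessors of types $1$ and $2$ separately. We have written $\pi$ as a product of four permutations of length at most $2\|\pi\|$, each of which fixes a type. We treat them separately.

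\emph{Recursion.} Cut each cycle open into a sequence. We contract a sequence $I$ into its middle cell $z_0$ as follows. Scan $I$ from $z_0$ to the right. Call a cell a \emph{pivot} if it raises the lowest common ancestor of the cells scanned so far. Let $z_0,z_1,\dots$ be $z_0$ and the pivots, and let $y_t=\lca(z_0,z_t)$. Let $I_t$ be the gap after $z_t$, which extends to the next pivot or to the end of $I$.
\begin{enumerate}
\item Recursively contract each nonempty $I_t$ into its middle cell $e_t$.
\item Contract each pair $z_t,e_t$ into $z_t$.
\item Contract $z_0,z_1,\dots$ into $z_0$.
\end{enumerate}
Treat the left half symmetrically. The factor in Step 3 is simple. Indeed, the nodes $y_t$ rise strictly, so a subtree containing $z_0$ contains an initial segment of $z_0,z_1,\dots$, and any other subtree contains at most one of them. The recursion has depth $O(\log k)$, and the factors of one depth form four rounds.

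\emph{Length.} Let $\Lambda(I)$ be the sum of the distances of those pairs of successive cells of $I$ that include $z_0$ or a pivot. No such pair lies inside a gap. Hence the sum of $\Lambda$ over the whole recursion is at most the length of the permutation.

For $t\ge1$, the path to $z_t$ from its predecessor in $I$ passes through $y_{t-1}$ and then $y_t$. So
\[
\sum_{t\ge1}\big(\lambda(y_{t-1},y_t)+\lambda(y_t,z_t)\big)\le\Lambda(I).
\]
Thus the factor in Step 3 has length at most $2\Lambda(I)$. Using both halves, we also get $\lambda(z_0,\lca(I))\le\Lambda(I)$.

For Step 2, let $y=\lca(I_t)$, which lies in the subtree of $y_t$. If $y$ is an ancestor of $z_t$, then $\lambda(z_t,y)\le\lambda(z_t,y_t)$. Otherwise $y$ lies on the path from $z_t$ to its successor in $I$. Moreover, $\lambda(y,e_t)\le\Lambda(I_t)$. So the factors in Step 2 have total length $O(\Lambda(I)+\sum_t\Lambda(I_t))$, and the claim follows by summation.
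\end{proof}

\subsection{Tasks}
Fix a round $\sigma$, and call its nontrivial cycles \emph{jobs}. The \emph{relays} are $r$ and the cells of a type fixed by $\sigma$. They form the \emph{relay tree}, in which the parent of a relay is the nearest relay above it. A job $J$ \emph{passes} a relay $x$ if the subtree of $x$ in $K$ contains some but not all cells of $J$. Its \emph{apex} is the lowest relay whose subtree contains all of them. There is a \emph{task} $(x,J)$ whenever $J$ passes $x$ or has apex $x$. The number $M$ of tasks is at most $\|\sigma\|$.

Order the jobs according to the postorder of their apexes. At each relay, the jobs with that apex then come before the jobs that pass it. An order of the tasks is \emph{valid} if, whenever $J$ passes a relay $y$ with parent $x$,
\begin{itemize}
\item[(V1)] $(y,J)$ comes before $(x,J)$, and
\item[(V2)] $(y,J)$ comes after $(x,J')$, where $J'$ is the previous job that passes $y$, if any.
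\end{itemize}

We execute the tasks in a valid order and maintain a residual permutation $\rho$, initially $\sigma$. The task $(x,J)$ replaces the part of $J$ below $x$ by the single cell $x$, or finishes $J$ if $x$ is its apex. By (V1), when the task is reached, at most two cells separate $x$ from any remaining cell of $J$ below it. As $J$ is simple, these remaining cells form an interval $z_1,\dots,z_m$.

If $x$ is the apex, let $\tau=(z_1\cdots z_m)$ and $\tau'=\mathrm{id}$. Otherwise $\rho$ fixes $x$ by (V2), and we let
\[
\tau=(x\ z_1\cdots z_m),\qquad\tau'=(x\ z_1).
\]
In both cases $\rho=\tau'\circ\rho'\circ\tau$, where $\rho'$ is the new residual permutation. Moreover, $\|\rho'\|=\|\rho\|-\|\tau\|$, since a job that passes $x$ enters and leaves its subtree through $x$. Also $\|\tau'\|\le\|\tau\|$.

Hence $\sigma$ is carried out by a first pass that applies all the $\tau$, followed by a second pass that applies all the $\tau'$ in reverse order. If the head is at $x$ and $x$ is $6$-ready, then $\tau$ and $\tau'$ cost $O(\|\tau\|)$ moves, because each exchange requires the head to pass at most three cells. These costs add up to $O(\|\sigma\|)$. It remains to bound the travel of the head between tasks in the first pass. The second pass follows the same route backwards.

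We start from a \emph{reference order}. Let $\textsc{Fire}(x)$ execute the next task $(x,J)$ at $x$, and then call $\textsc{Fire}(y)$ for every child $y$ that is passed by $J$ and has a task left. A \emph{sweep} visits the relays in postorder. At $x$ it calls $\textsc{Fire}(x)$ until a job passing $x$ has been handled or no task is left. After each such call, every visited relay holds the first passing job that its parent has not yet taken, if there is one. So the order is valid. It includes all apex tasks and hence, by (V1), all tasks.

Split the relay tree into heavy paths, by continuing each path into a child with the most descendants. A downward path changes heavy path at most $\log_2(k+1)$ times. On a heavy path $H$, a \emph{wave} consists of a task fired by the sweep or by the parent of the top of $H$, together with the tasks on $H$ fired recursively from it. Its tasks have depths $s,s+1,\dots$ in the relay tree, and we call $s$ its \emph{start}. In the reference order, the waves of $H$ follow one another, and their starts do not increase.

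\begin{obser}\label{thick}
If a wave has more than $2m$ tasks, each of its first $m$ relays has more than $m$ tasks in total.
\end{obser}
\begin{proof}
Let the wave be $(x_0,J_0),(x_1,J_1),\dots$. The jobs $J_t$ are strictly increasing. The apex of $J_t$ is at or above $x_t$, and it does not precede the apex of $J_0$ in postorder. So it is at or above $x_0$, and $J_t$ has a task at each of $x_0,\dots,x_t$.
\end{proof}

\subsection{Delaying the waves}
We postpone the deep part of a wave until many waves can be served together. Each heavy path has queues $Q_0,Q_1,\dots$ of unfinished waves.

\medskip
\noindent\textit{Procedure} $\textsc{Flush}(j)$
\begin{enumerate}
\item Remove the waves of $Q_j$ in order. For each, let $s$ be its start and $i=|Q_{j+1}|+1$. Select its remaining tasks of depth less than $s+2^{j+3}-i$. If it has further tasks, append it to $Q_{j+1}$.
\item Execute the selected tasks, for now wave by wave.
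\item If $|Q_{j+1}|\ge2^{j+1}$, continue with $\textsc{Flush}(j+1)$, which counts as a separate flush.
\end{enumerate}

\noindent\textit{Cascade procedure}
\begin{enumerate}
\item Run the sweep. When it arrives at the $t$-th relay from the bottom of a heavy path, first call $\textsc{Flush}(j)$ on that path for all $j\ge1$ with $2^j\mid t$, in increasing order.
\item A wave is \emph{released} by the same event as in the reference order: a step of the sweep, or the execution of a task at the parent of its heavy path. At that moment, put it into $Q_0$ and call $\textsc{Flush}(0)$.
\end{enumerate}

The \emph{base} of a heavy path is the last of its relays reached by the sweep. By induction, $|Q_j|<2^{j+1}$ at all times. For $j\ge1$, the $i$-th wave in $Q_j$ has had exactly $2^{j+2}-i$ tasks selected, a number strictly between $2^{j+1}$ and $2^{j+2}$. By Step 1 of the Cascade procedure, a wave in $Q_j$ starts at most $2^j$ relays below the base.

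\begin{prop}\label{cascade}
The Cascade procedure executes all tasks in a valid order. The sum of $4^j$ over all calls $\textsc{Flush}(j)$ with $Q_j\ne\emptyset$ is $O(M)$, and $2^j\le k$ in each of them.
\end{prop}
\begin{proof}
The waves of a heavy path are released in their reference order, and higher queues hold older waves. An older unfinished wave starts at least as deep as a newer one, and has had more tasks selected. So its first unselected task is strictly deeper. Consequently, when a wave executes a task of depth $y$, all older waves have executed their tasks of depth at most $y+1$. Thus every executed task is preceded by all tasks on its heavy path, at the same or an adjacent relay, that precede it in the reference order. This gives (V1) and (V2) along heavy paths.

A task at the top of a heavy path is the first task of its wave, and is executed on release. This gives (V1) and (V2) on the other edges. Apex tasks are also first tasks of waves. So all of them are executed, and by (V1) so are all tasks.

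For the sum, we consider three kinds of flushes. There is one $\textsc{Flush}(0)$ per wave. A flush caused by a full queue $Q_j$ removes at least $2^j$ waves, each with more than $2^{j+1}$ tasks. Charge $2^j$ to each of them. A wave is charged once for each $j$, so its total charge is at most its number of tasks.

For a flush of $Q_j$ caused by the sweep, take one of its waves and charge $2^j$ to each of its first $2^j$ relays. These relays are less than $2^{j+1}$ below the base, so a relay is charged at most twice for each $j$. By Observation~\ref{thick}, it has more than $2^j$ tasks. These charges also sum to $O(M)$. Finally, a wave has at most $k+1$ tasks, which gives $2^j\le k$.
\end{proof}

\begin{prop}\label{oneround}
A round $\sigma$ can be carried out in $O(W_\Gamma+\|\sigma\|\log k)$ moves.
\end{prop}
\begin{proof}
The head performs the sweep as a depth-first traversal of $K$ with $b=\infty$, at cost $O(W_\Gamma)$. The flushes are excursions from this traversal.

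\emph{Order within a flush.} Consider a task selected in $\textsc{Flush}(j)$. If it belongs to the $i$-th wave of the flush and lies $y$ relays below the base, represent it by the point $(i,y+i)$. As $i<2^{j+1}$ and $y<2^j+2^{j+3}$, these points lie in the square $[0,2^{j+4})^2$. Among tasks at equal or adjacent relays, an earlier task has both coordinates at most those of a later one. So we may replace Step 2 by any order that respects the coordinatewise order.

We \emph{process} a nonempty square recursively. The head descends to the highest relay that has a task in the square. It processes the nonempty quarters in lexicographic order, and then returns. For a unit square, it executes the task and then processes the squares of the flushes caused by the waves that this task releases.

These calls form a forest. Let $s(B)$ be the side of the square of a call $B$. By Proposition~\ref{cascade},
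\begin{equation}\label{squares}
\sum_{B\text{ a whole flush}}s(B)^2=O(M),\qquad\sum_{\text{all }B}s(B)^2=O(M\log k).
\end{equation}

\emph{Size of the reserves.} At the beginning of $B$, the head descends at most $4s(B)$ relays, and so passes at most $12s(B)$ cells. Let $h(B)$ be the largest sum of sides along a downward path of calls starting with $B$. The whole schedule is known in advance, so we can begin $B$ with the parameter $b=12h(B)+6$. By Proposition~\ref{descend}, the parameter left after the descent suffices for the children of $B$ and for its task. The descent and the return cost $O(s(B)h(B))$ moves.

\emph{Total cost.} Split the forest of calls into paths, by continuing each call into a child with the largest $h$. If the sides along such a path sum to $R$, the path contributes at most $R^2$ to $\sum_Bs(B)h(B)$. Let $B_0$ be its first call, and let $B_1,\dots,B_m$ be its later calls that are whole flushes. Each $B_i$ enters a lower heavy path, so $m\le\log_2(k+1)$. Between them the sides halve. By the Cauchy--Schwarz inequality,
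\[
R^2\le4\Big(\sum_{i=0}^ms(B_i)\Big)^2\le8s(B_0)^2+8m\sum_{i=1}^ms(B_i)^2 .
\]
The paths are disjoint. By (\ref{squares}), both terms therefore sum to $O(M\log k)$. As $M\le\|\sigma\|$ and the tasks themselves cost $O(\|\sigma\|)$, the claim follows.
\end{proof}

In Proposition~\ref{rounds} there are $O(\log k)$ rounds, but their \emph{total} length is $O(\|\pi\|)$. So the two logarithms do not multiply, and we have the following result.

\begin{prop}\label{logperm}
Any permutation $\pi$ of the cells can be carried out in $O((W_\Gamma+\|\pi\|)\log k)$ moves.
\end{prop}

\section{Pebble motion on trees}\label{sec:pmt}

We can now state the complete algorithm.

\medskip
\noindent\textit{Envelope procedure for} PMT
\begin{enumerate}
\item Compute an admissible envelope $U$ with $|U|=W$. If there is none, report that the instance is unsolvable.
\item Compute the saturated placement $Z$. Let $f_s$ and $f_t$ be the \textsc{Shift} plans from $\A^s$ and from $\A^t$ to $Z$. Let $\pi$ be the permutation of $Z$ that maps the position of each pebble after $f_s$ to its position after $f_t$.
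\item Apply $f_s$.
\item Apply the plan of Proposition~\ref{tour}. At the top of each cluster, slide its live pebbles to their cells, carry out $\pi$ on them, and undo the sliding. Use Proposition~\ref{walk} if $c\le\log_2k$, and Proposition~\ref{logperm} otherwise.
\item Apply $f_t^{-1}$.
\end{enumerate}

\begin{theorem}\label{main}
The Envelope procedure runs in polynomial time and solves every solvable PMT instance. With $\mu=\min\{c,\log_2k\}$, its plan has length $O(\mu(D+W))$, while $\max\{D,W\}\le\OPT$. In particular, it is an $O(\mu)$-approximation algorithm for the shortest PMT problem.
\end{theorem}
\begin{proof}
The lower bound and the correctness of Step 1 follow from Proposition~\ref{lower}. By Proposition~\ref{shift}, the plans $f_s$ and $f_t$ stay in $U$ and have length at most $W$. Hence
\[
\sum_{z\in Z}d(z,\pi(z))\le D+2W .
\]
By admissibility and Proposition~\ref{invariant}, $\pi$ preserves the components of the link graph. So it fixes the positions that are not live, and permutes the live positions of each cluster. Step 4 therefore realizes $\pi$, and Step 5 ends in $\A^t$.

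Let $\pi_\Gamma$ be the restriction of $\pi$ to $\Gamma$. We have $\sum_\Gamma W_\Gamma\le W$, and (\ref{compare}) gives $\sum_\Gamma\|\pi_\Gamma\|\le2D+10W$. The total number of moves is
\[
O(W)+\sum_\Gamma O\big(\mu(W_\Gamma+\|\pi_\Gamma\|)\big)=O(\mu(D+W)).
\]
Step 1 is polynomial by Proposition~\ref{dp}. The other steps are explicit constructions of polynomial size, since $D,W\le kn$.
\end{proof}

As $D,W\le kn$, the plan always has length $O(kn\mu)$. In particular, it also meets the worst-case bound $O(knc+n^2)$ of \cite{ASCLN}.

\section{PMT with colors or obstacles}\label{sec:var}

\subsection{Colored pebbles}

\begin{defn}[\textbf{Colored PMT problem} \cite{GH}]
Each pebble has a color. Given a target placement with a color on each of its vertices, find a shortest plan that puts a pebble of the right color on every target.
\end{defn}

\begin{theorem}\label{colors}
Colored PMT, with any number of colors, has a polynomial-time $O(\mu)$-approximation algorithm.
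\end{theorem}
\begin{proof}
Let $D$ now be the minimum total distance of a color-preserving assignment of pebbles to targets, so $D\le\OPT$. Apply Proposition~\ref{shift} to each color alone. It shows that $D$ is the sum, over all edges and colors, of the absolute difference between the numbers of starts and targets on one side of the edge.

Call a set of nodes balanced if it has equally many initial and final nodes of each color. Call an envelope containing both placements admissible if all components of its link graph are balanced. Proposition~\ref{lower} is unchanged. So is Proposition~\ref{dp}, with (A1) requiring equal counts of each color, because its proof only takes disjoint unions and complements of balanced sets.

Take an admissible $U$, and bring both colored placements to $Z$ by \textsc{Shift}. The two colorings of $Z$ have an assignment of total distance at most $D+2|U|$. They agree at the positions that are not live, and each cluster is balanced. A cluster thus contributes to the difference at an edge only if the edge lies in one of its corridors, and this holds for at most one cluster. Hence optimal assignments inside the clusters together form an optimal assignment. Use it as $\pi$ in the Envelope procedure. The plan has length $O(\mu(D+|U|))$.
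\end{proof}

\subsection{Motion planning among obstacles}

\begin{defn}[\textbf{Motion planning problem}]
Some of the $k$ pebbles are marked and have individual targets. The others are obstacles and may end anywhere. Find a shortest plan that brings all marked pebbles to their targets.
\end{defn}

This is the generalized coordinated motion planning problem of \cite{DEGKR}, restricted to trees.

\begin{theorem}
The motion planning problem on trees, with any number of marked pebbles, has a polynomial-time $O(\mu)$-approximation algorithm.
\end{theorem}
\begin{proof}
We minimize $|U|$ over pairs $(U,Y)$, where $Y$ is a final placement in $U$ that contains all targets. We require that the initial node of each marked pebble and the node of its target in $Y$ belong to the same component. As in Proposition~\ref{lower}, the minimum is at most $\OPT$.

To compute it, extend the labels in Proposition~\ref{dp} by integers $y_{vu}=k-y_{uv}\le U_{vu}$. At each vertex $v$, require that $k-\sum_uy_{vu}$ is $0$ or $1$, and that it is $1$ at a target. Such integers describe exactly the possible placements $Y$, and they add one partial sum to the dynamic program. Conditions (A1) and (A2) are now imposed on each marked pebble separately. If its target is not on $C$, then (A2) depends only on the record of $C$. If its target is on $C$, the position of its final node in $G_C$ is determined by the record and by the label of an edge of $C$ at the target. We test (A2) on that label.

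Now give each marked pebble its own color, and give one further color to the obstacles and the remaining vertices of $Y$. By Propositions~\ref{shift} and~\ref{invariant}, each component of the link graph has equally many initial and final nodes. So $U$ is admissible for this colored instance.

Let $D_0\le\OPT$ be the sum of the distances of the marked pebbles. At an edge, the difference for the obstacle color is at most the width plus the number of marked pebbles that must cross it. So the colored instance has $D\le2D_0+|U|$. The proof of Theorem~\ref{colors} gives a plan of length $O(\mu(D_0+|U|))=O(\mu\,\OPT)$.
\end{proof}

\section{Conclusion}

We have shown that two efficiently computable quantities determine the optimum of every solvable PMT instance up to a factor $O(\min\{c,\log k\})$: the total distance $D$ and the minimum width $W$ of an admissible envelope. The proof gives a polynomial-time approximation algorithm, which extends to colored pebbles and to motion planning among obstacles. We have not tried to reduce the degree of the polynomial, which is large in Proposition~\ref{dp}.

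Whether a constant ratio is possible on all trees remains open. Nakamigawa and Sakuma \cite{NS} conjecture that some instances need $\Theta(n^2\log n)$ moves. Since $D+W\le2n^2$, their conjecture would imply that the logarithm in our comparison with $D+W$ is necessary, and that a constant ratio requires a stronger lower bound. Another direction is to extend envelopes to trees with trans-shipment vertices, which \cite{ASCLN} uses to represent general graphs.

\end{document}
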